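\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\def\div{\mathrm{div}\,}
\def\R{\mathbb{R}}
\def\RR{\mathcal{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Weak Optimal Controls by a Hilbert Space Argument]
{A Short Hilbert Space Proof of the Existence of Weak Optimal Controls in Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Buttazzo and Kogut on the existence of
weak optimal solutions for a degenerate linear elliptic equation with mixed
boundary conditions. The control is the coefficient $\rho\in BV(\Omega)$ on a
bounded Lipschitz set. It has prescribed mass and satisfies
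$0<\xi_1\le\rho\le\xi_2$, where $\xi_1^{-1}$ and $\xi_2$ are integrable, and at
least one such control is assumed to exist. The cost is the sum of a tracking
term, the weighted energy and the total variation of $\rho$. The proof takes
weak limits in two fixed Hilbert spaces. It needs no convergence in variable
spaces, no weak topology of $L^1$ and no extension outside $\Omega$.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to simplify the proof of the main result of
Buttazzo and Kogut \cite[Theorem 4.6]{BK}. That result concerns the boundary
value problem
\begin{equation}\label{bvp}
\left\{
\begin{array}{ll}
-\div\big(\rho\nabla y\big)+y=f &\text{ in }\Omega,\\
y=0 &\text{ on }\Gamma_D,\\
\rho\,\frac{\partial y}{\partial\nu}=0 &\text{ on }\Gamma_N,
\end{array}
\right.
\end{equation}
in which $\rho$ is a $BV$ control of given mass, lying between positive
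functions $\xi_1$ and $\xi_2$ with $\xi_1^{-1},\xi_2\in L^1(\Omega)$. It states
that, if there is such a control, the cost \eqref{cost} below attains its
minimum over all pairs formed by a control and a corresponding weak solution.

These coefficients need not be bounded above or away from zero. Smooth
functions may then fail to be dense in the energy space $W_\rho$, and weak
solutions may fail to be unique (see \cite{Zh,ZhPa}). Moreover, the space
$W_\rho$ changes along a minimizing sequence $(\rho_k,y_k)$.

In \cite{BK} the last difficulty is treated by Zhikov's convergence in the
variable spaces $L^2(\Omega,\rho_k\,dx)$. The argument has three stages. The
reciprocals $\rho_k^{-1}$ are shown to converge strongly in this sense. This is
used to obtain weak $L^1$ convergence of the gradients, and so a limit state in
$W^{1,1}(\Omega)$. Finally, controls and states are extended to $\R^N$, with
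uniform weighted bounds, in order to pass to the limit in the equation. The
closest later works known to us are those of Kogut and Leugering on
$W$-solutions \cite{KL1} and on matrix-valued controls \cite{KL2}, and they also
rely on variable spaces. Horsin and Kogut \cite{HK} work in the fixed space
$H^1_0(\Omega)$, but the symmetric part of their coefficient is bounded and
uniformly elliptic.

Our starting point is that the constraint $\rho\ge\xi_1$ places every admissible
state in one Hilbert space, namely $W_{\xi_1}$. A weak limit taken there is
automatically a Sobolev function satisfying the Dirichlet condition, so the
first two stages are not needed. We take a second weak limit, that of
$\sqrt{\rho_k}\,\nabla y_k$ in the unweighted space $L^2(\Omega)^N$. Dominated
convergence then links the two limits and gives the limit equation directly on
$\Omega$. Apart from basic integration and Hilbert space theory, we quote only
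the classical compactness and semicontinuity theorem for $BV$ functions.

Neither device is new by itself. Writing a flux as
$\sqrt{\rho_k}\,(\sqrt{\rho_k}\,\nabla y_k)$ is standard for equations with
degenerate mobility (see, for instance, \cite{ADG}). For a fixed weight, the
weighted gradient is treated as an element of an unweighted Lebesgue space in
\cite{Ko}, among many other places. Weak compactness in the space of a smaller
weight is used in \cite{WHYZ}, where that weight is itself the limit of the
approximating weights. The direct method, the treatment of the controls and the
use of the Riesz theorem to produce an admissible pair are as in \cite{BK}. Our
contribution is the observation that the two devices together replace the rest
of that proof.

\section{Notation and Preliminary Facts}

Throughout, $\Omega\subset\R^N$, $N\ge1$, is a bounded open set with Lipschitz
boundary, and $\partial\Omega$ is the disjoint union of $\Gamma_D$ and
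$\Gamma_N$. We write $C_0^\infty(\Omega;\Gamma_D)$ for the restrictions to
$\Omega$ of those functions in $C_0^\infty(\R^N)$ that vanish on $\Gamma_D$, and
$W^{1,1}(\Omega;\Gamma_D)$ for the closure of this set in $W^{1,1}(\Omega)$.

\medskip

\textit{Weighted Spaces.} A weight is a measurable function $\sigma>0$ a.e.\ in
$\Omega$ such that $\sigma,\sigma^{-1}\in L^1(\Omega)$. For a weight $\sigma$ we
put
$$
\|y\|_\sigma^2=\int_\Omega\big(y^2+\sigma|\nabla y|^2\big)\,dx,\qquad
W_\sigma=\big\{y\in W^{1,1}(\Omega;\Gamma_D):\ \|y\|_\sigma<\infty\big\}.
$$
Since $\sigma$ is integrable, $C_0^\infty(\Omega;\Gamma_D)\subset W_\sigma$. The
next fact is well known, and we include its proof.

\begin{lemma}\label{hilbert}
For every weight $\sigma$, the space $W_\sigma$ is a Hilbert space.
\end{lemma}

\begin{proof}
Only completeness needs checking. By the Cauchy--Schwarz inequality,
$$
\|y\|_{L^1}+\|\nabla y\|_{L^1}\le
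\big(|\Omega|^{1/2}+\|\sigma^{-1}\|_{L^1}^{1/2}\big)\|y\|_\sigma .
$$
So a Cauchy sequence $\{y_n\}$ in $W_\sigma$ has a limit $y$ in
$W^{1,1}(\Omega;\Gamma_D)$. Along a subsequence the functions and their
gradients converge a.e., and Fatou's lemma gives
$\|y-y_n\|_\sigma\le\sup_{j\ge n}\|y_j-y_n\|_\sigma\to0$.
\end{proof}

\textit{Functions of Bounded Variation.} The total variation of $\rho$ in
$\Omega$ is denoted by $\int_\Omega|D\rho|$. We use the following classical
result \cite[Theorems 1.9 and 1.19]{Gi}.

\begin{proposition}\label{bv}
If $\sup_k\big(\|\rho_k\|_{L^1}+\int_\Omega|D\rho_k|\big)<\infty$, then a
subsequence converges in $L^1(\Omega)$ and a.e.\ to some $\rho\in BV(\Omega)$,
and along this subsequence
$\int_\Omega|D\rho|\le\liminf_k\int_\Omega|D\rho_k|$.
\end{proposition}

\section{Statement of the Optimal Control Problem}

The data are a number $m>0$, functions $f,y_d\in L^2(\Omega)$, and measurable
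functions $\xi_1,\xi_2$ such that
\begin{equation}\label{bounds}
0<\xi_1\le\xi_2\ \text{ a.e.\ in }\Omega,\qquad
\xi_1^{-1},\ \xi_2\in L^1(\Omega).
\end{equation}
Every measurable function between $\xi_1$ and $\xi_2$, including $\xi_1$ itself,
is then a weight. The next two definitions describe the problem of \cite{BK}.

\begin{definition}
The set $\RR_{ad}$ of admissible controls consists of the weights
$\rho\in BV(\Omega)$ with $\int_\Omega\rho\,dx=m$ and $\xi_1\le\rho\le\xi_2$
a.e.\ in $\Omega$. For $\rho\in\RR_{ad}$, a weak solution of \eqref{bvp} is a
function $y\in W_\rho$ such that
\begin{equation}\label{weak}
\int_\Omega\big(\rho\nabla y\cdot\nabla\varphi+y\varphi\big)\,dx
=\int_\Omega f\varphi\,dx\qquad\forall\varphi\in C_0^\infty(\Omega;\Gamma_D).
\end{equation}
The set of all such pairs $(\rho,y)$ is denoted by $\Xi_W$.
\end{definition}

\begin{definition}
A weak optimal solution is a minimizer over $\Xi_W$ of
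\begin{equation}\label{cost}
I(\rho,y)=\int_\Omega|y-y_d|^2\,dx+\int_\Omega\rho|\nabla y|^2\,dx
+\int_\Omega|D\rho|.
\end{equation}
\end{definition}

\begin{remark}
In \cite[Theorem 4.6]{BK} the functions $\xi_1,\xi_2,f$ are given on $\R^N$,
with the corresponding local integrability. We need only their restrictions to
$\Omega$. The positivity of $\xi_1$ is implicit in \cite{BK}, where it enters
through the inequality $\rho^{-1}\le\xi_1^{-1}$.

It cannot be omitted. Take $\Omega=(0,4)$, $f=y_d=0$, $m=3$, $\xi_2=1$, and let
$\xi_1$ equal $1$ on $(0,1)\cup(2,3)$ and $-1$ elsewhere. The means of an
admissible weight over the four unit intervals are $1,\,1-t,\,1,\,t$ for some
$t\in(0,1)$. Hence $I\ge\int_\Omega|D\rho|\ge1+t$, with equality when $y=0$ and
$\rho$ is the step function with these values. So the infimum is $1$ and is not
attained.
\end{remark}

\section{Existence of a Weak Optimal Solution}

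\begin{theorem}[Buttazzo--Kogut]
Let $\xi_1,\xi_2$ satisfy \eqref{bounds}, let $f,y_d\in L^2(\Omega)$, and
suppose that $\RR_{ad}\ne\emptyset$. Then there is a pair $(\rho,y)\in\Xi_W$
that minimizes $I$ over $\Xi_W$. In particular,
$y\in W_\rho\subset W^{1,1}(\Omega;\Gamma_D)$.
\end{theorem}

\begin{proof}
For any $\rho\in\RR_{ad}$, the functional
$\varphi\mapsto\int_\Omega f\varphi\,dx$ is bounded on the Hilbert space
$W_\rho$, and its Riesz representative satisfies \eqref{weak}. Thus
$\Xi_W\ne\emptyset$ and $0\le\inf_{\Xi_W}I<\infty$.

Take a minimizing sequence $(\rho_k,y_k)$ and set
$w_k=\sqrt{\rho_k}\,\nabla y_k$. The cost and the mass constraint bound $\rho_k$
in $BV(\Omega)$, $y_k$ in $L^2(\Omega)$ and $w_k$ in $L^2(\Omega)^N$. Since
$\xi_1|\nabla y_k|^2\le|w_k|^2$, the states $y_k$ are also bounded in
$W_{\xi_1}$. By Proposition \ref{bv} and weak compactness in Hilbert spaces,
along a subsequence we have
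$$
\rho_k\to\rho\ \text{ in }L^1(\Omega)\text{ and a.e.},\qquad
y_k\rightharpoonup y\ \text{ in }W_{\xi_1},\qquad
w_k\rightharpoonup w\ \text{ in }L^2(\Omega)^N,
$$
with $\rho\in BV(\Omega)$. The first convergence preserves the mass and the
pointwise bounds, so $\rho\in\RR_{ad}$. The second implies that
$y_k\rightharpoonup y$ and
$\sqrt{\xi_1}\,\nabla y_k\rightharpoonup\sqrt{\xi_1}\,\nabla y$ in $L^2$.

Fix $\psi\in L^2(\Omega)^N$ and $\varphi\in C_0^\infty(\Omega;\Gamma_D)$. The
definition of $w_k$ and the state equation give
\begin{gather}
\int_\Omega w_k\cdot\big(\sqrt{\xi_1/\rho_k}\;\psi\big)\,dx
=\int_\Omega\sqrt{\xi_1}\,\nabla y_k\cdot\psi\,dx,\label{one}\\
\int_\Omega w_k\cdot\big(\sqrt{\rho_k}\,\nabla\varphi\big)\,dx
=\int_\Omega(f-y_k)\varphi\,dx.\label{two}
\end{gather}
The two fields paired with $w_k$ converge a.e. They are dominated by the $L^2$
functions $|\psi|$ and $\sqrt{\xi_2}\,\|\nabla\varphi\|_{L^\infty}$
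respectively, so they converge strongly in $L^2(\Omega)^N$. The scalar product
of a weakly and a strongly convergent sequence tends to the scalar product of
the limits. Hence \eqref{one} and \eqref{two} hold with $(\rho,y,w)$ in place of
$(\rho_k,y_k,w_k)$.

As $\psi$ is arbitrary and $\xi_1>0$, the limit of \eqref{one} says that
$w=\sqrt\rho\,\nabla y$. Thus $\|y\|_\rho<\infty$, and since $y\in W_{\xi_1}$ we
get $y\in W_\rho$. The limit of \eqref{two} is now exactly \eqref{weak}, so
$(\rho,y)\in\Xi_W$. Finally, by the weak lower semicontinuity of the $L^2$ norm
and Proposition \ref{bv},
\[
I(\rho,y)=\|y-y_d\|_{L^2}^2+\|w\|_{L^2}^2+\int_\Omega|D\rho|
\le\liminf_{k\to\infty}I(\rho_k,y_k)=\inf_{\Xi_W}I.\qedhere
\]
\end{proof}

\end{document}
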